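# On Convergent Sequences of Linear and Convex Programs Whose Columns Are Learned by Use

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data of a sequence of linear programs (LPs) converge, the optimal values need not, and the usual remedy is a constraint qualification on the limit. This paper shows that none is needed when the data are learned by implementing the solutions. Each column is assumed to be an average of independent, identically distributed observations with finite variance, independent across columns, and its sample size is assumed comparable with its cumulative use. Then, with probability one, every bounded sequence of optimal solutions has only optimal cluster points, and the optimal values converge to that of the limiting program. This holds for arbitrary closed convex constraints on nonnegative variables.

For LPs, the columns that stay in use form a set that can correct its own estimation errors. If such a set exists and the true feasible region is bounded, then from a large enough initial sample the values converge to the best true value attainable on such a set. That value can lie strictly below the true optimum. Under further conditions on the sampling rule, the noise and the vertices, the solutions converge to a single basic feasible solution.

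## 1 Introduction and Notation

In many applications a program is solved repeatedly, and putting each solution into effect supplies the data for the next. Let $X\subseteq R^n_+$ and $Y\subseteq R^m$ be known closed convex sets, and consider

$$\max\ cx\quad\text{subject to}\quad x\in P(A)=\{x\in X: Ax\in Y\}.$$

An LP in standard form has $X=R^n_+$ and $Y=\{b\}$. Other choices give inequality, second-order cone and semidefinite constraints. The variable $x_j$ is the level of *activity* $j$, whose true column $(c_j,A_j)$ is known only through noisy observations.

**A Sequential Model with Learning by Use**

**Step 0:** Choose initial sample sizes $N_1^1,\dots,N_n^1\ge1$ and set $k=1$.

**Step 1:** Let column $j$ of $(c^k,A^k)$ be the average of the first $N_j^k$ observations of activity $j$. Find an optimal solution $x^k$ for these data.

**Step 2:** Implement $x^k$. The activities yield new observations according to their use, giving sample sizes $N_j^{k+1}\ge N_j^k$. Increase $k$ by one and return to Step 1.

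Solow, Mathur and Szmerekovsky (2002) study convergent sequences of LPs with feedback of this kind as their motivation. One of their examples is the LP of Derman (1970) for a Markov decision process whose transition probabilities are estimated while it is being controlled. For solvable LPs with bounded solutions, they prove convergence of the optimal values under either of two further hypotheses. The first is that dual optimal solutions stay bounded. The second, their Assumption 3(b), is that an optimal solution of the limit can be approached by feasible solutions of the approximating problems. They ask for conditions that guarantee the second, and they note that the limit is usually not available for inspection.

The continuity theorems of Dantzig, Folkman and Shapiro (1967), Robinson (1977) and Wets (1985) also need rank or regularity conditions. Random data alone do not remove this need. Voronin (2025) exhibits sample-average LPs whose values fail to converge, and restores consistency with a penalty. For constrained Markov decision processes, Altman and Shwartz (1991) deliberately probe all actions, and the continuity theory in Altman (1999) rests on a Slater condition.

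Without probing, a learner can settle on a wrong decision with positive probability. See Rothschild (1974), Borkar and Varaiya (1979), Keskin and Zeevi (2018), and Slivkins, Xu and Zuo (2025). In those models the set of permitted decisions is known, whereas here it is estimated and can change discontinuously.

It is shown here that the feedback itself supplies the missing regularity. With bounded solutions and sample sizes comparable with cumulative use, Assumption 3(b) of Solow et al. holds with probability one, whatever the true data are (Theorem 3.1). An activity that falls out of use keeps its last estimate, so the limiting program need not be the true one. For LPs, Theorems 3.2 and 3.3 describe the limit in terms of the true data. No earlier result of this kind is known to the author.

### 1.1 Examples and Counter Examples

In these examples, each coefficient $\delta$ has true value $0$ and observations uniform on $[-1,1]$. All other data are known. Unless stated otherwise, the *once-per-round rule* is used: activity $j$ is observed once in round $k$ if $x_j^k>0$, and not at all otherwise.

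**Example 1: A Sequence That Converges with Feedback but Not Without It.**

$$\max\ x_1\quad\text{s.t.}\quad \delta^kx_1\le0,\quad 0\le x_1\le1.$$

If $\delta$ is observed in every round regardless of use, then $\delta^k$ changes sign infinitely often, and the value moves between $0$ and $1$ forever. This is essentially Voronin's example. With feedback, observation stops the first time that $\delta^k>0$. All later programs, and their limit, have value $0$.

**Example 2: Activities That Cover for Each Other.**

$$\max\ x_1+2x_2\quad\text{s.t.}\quad \delta_1^kx_1+\delta_2^kx_2\le0,\quad x_1+x_2\le1,\quad x\ge0.$$

An unfavorable estimate no longer stops observation. If $\delta_1^k<0<\delta_2^k$, both activities are used and $\delta_2^k$ can recover. The two sample sizes also grow at different rates, determined by the solutions. This is the difficulty in the general case. Theorem 3.2 shows that both activities are nevertheless abandoned with probability one.

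The remaining examples show that three hypotheses of Theorem 3.1 cannot be dropped.

**Example 3: Unbounded Solutions.**

$$\max\ x_1-2x_3\quad\text{s.t.}\quad x_1-\delta^kx_2-x_3\le0,\quad x_1\le1,\quad x_2\ge1,\quad x\ge0.$$

Activity 2 is always used. The value is $1$ when $\delta^k>0$ and $2\delta^k$ otherwise, so it does not converge.

**Example 4: Dependence Between Activities.**

$$\max\ x_2\quad\text{s.t.}\quad \delta_1^kx_1+\delta_2^kx_2=0,\quad x_1+x_2=1,\quad x\ge0.$$

Let the initial sample sizes be equal, and let each observation of $\delta_2$ be the negative of the corresponding observation of $\delta_1$. Every program has value $1/2$, but the limit has value $1$.

**Example 5: A Nonconvex Constraint.**

$$\max\ x_2\quad\text{s.t.}\quad \delta^kx_1+x_2\le1,\quad x_1=1,\quad x_2\in\{0,1\}.$$

The value moves between $0$ and $1$ forever.

### 1.2 Notation

The observations of activity $j$ are independent, identically distributed vectors in $R^{1+m}$ with mean $(c_j,A_j)$ and finite second moments. The sequences for different activities are independent. Entries within a column may be dependent or constant. Transposes of vectors are omitted, and

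- $e_j(N)$ is the average of the first $N$ observations of $A_j$, minus $A_j$;
- $e_j^k=e_j(N_j^k)$;
- $W_j\subseteq R^m$ is the range of the covariance matrix of an observation of $A_j$;
- $W_S=\sum_{j\in S}W_j$ for a set $S$ of activities.

Put $h(N)=\sqrt{2\log\log(N+2)/N}$, so that

$$h(N)\le h(M)\sqrt{M/N}\qquad(1\le N\le M).\tag{1}$$

A convex set $D$ is said to *absorb* a subspace $W$ if $0$ is in the relative interior of $D$ and $W\subseteq\operatorname{span}D$.

**Observation 1.1** *Let $D$ be convex with $0\in D$. If every vector $u$ with $uz\ge0$ for all $z\in D$ is orthogonal to both $D$ and $W$, then $D$ absorbs $W$.*

Indeed, if $0$ were not in the relative interior, some such $u$ would be nonzero somewhere on $D$. Applying the hypothesis to the vectors orthogonal to $D$ gives $W\subseteq\operatorname{span}D$.

## 2 Preliminary Convergence Results

Given the observations, a *run* consists of nondecreasing sequences of positive integers $(N_j^k)$ and feasible points $x^k\in P(A^k)$, for $k=1,2,\dots$. The following assumptions concern a run.

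**Assumption 1:** Each $x^k$ maximizes $c^kx$ over $P(A^k)$.

**Assumption 2:** The sequence $(x^k)$ is bounded.

**Assumption 3:** There are $\alpha\in[0,1]$ and $\kappa\ge1$ such that, for all $j$ and $k$,

$$\kappa^{-1}U_j^k\le N_j^k\le\kappa U_j^k,\qquad\text{where}\quad U_j^k=1+\sum_{i<k}(x_j^i)^\alpha\quad\text{and}\quad 0^0=0 .$$

The model always produces a run satisfying Assumptions 1 and 2 if, for instance, $X$ is compact and some feasible plan uses only known columns.

The constant $\kappa$ may depend on the run. The once-per-round rule satisfies Assumption 3 with $\alpha=0$. For a known column, such as a slack, the sample size is immaterial and can be defined so that the assumption holds.

Random sampling is also covered. Suppose that a round yields a bounded number of observations, and that the conditional probability of observing $j$ in round $k$ lies between two positive multiples of $x_j^k$. Then Assumption 3 holds almost surely with $\alpha=1$. This follows from Lévy's extension of the Borel–Cantelli lemma (Dubins and Freedman, 1965): almost surely, the number of occurrences of an adapted sequence of events and the sum of their conditional probabilities either both stay bounded or have ratio tending to one.

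### 2.1 Estimation Errors Cannot Remain Favorable

The following form of the law of the iterated logarithm is due to Strassen (1964); see Philipp (1979) for vector sums. Let $Z(N)$ be the partial sums, linearly interpolated, of independent, identically distributed centered vectors with finite covariance matrix $\Sigma$. Almost surely, the functions $t\mapsto Z(Mt)/(Mh(M))$ on $[0,1]$ form a relatively compact sequence in the uniform norm. Their cluster points are exactly the functions $\Sigma^{1/2}f$, where $f$ is absolutely continuous, $f(0)=0$ and $\int_0^1\|f'\|^2\le1$.

**Lemma 2.1** *There is an event $\Omega_0$ of probability one, determined by the observations alone, on which the following hold.*

*(a) The sample averages converge to the true columns, $e_j(N)\in W_j$, and there is a $\Gamma>0$ with $\|e_j(N)\|\le\Gamma h(N)$ for all $j$ and $N$.*

*(b) For every choice of $w_j\in W_j$, $j=1,\dots,n$, there are $\theta>0$ and an infinite set $\mathcal M$ of positive integers such that, for each $\eta\in(0,1)$,*

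$$\max_j\ \max_{\eta M\le N\le M}\left\|\frac{e_j(N)}{h(M)}-\theta w_j\right\|\to0\quad\text{as }M\to\infty\text{ in }\mathcal M .$$

**Proof.** A centered vector lies almost surely in the range of its covariance matrix, and the averages converge by the strong law. Apply Strassen's theorem to $Z(N)=(Ne_1(N),\dots,Ne_n(N))$. Relative compactness at $t=1$ gives the bound in (a).

By independence, $\Sigma$ is block diagonal with range $W_1\times\dots\times W_n$. Hence $t\mapsto t\theta(w_1,\dots,w_n)$ is a cluster point for small $\theta>0$. Take a subsequence converging to it, evaluate at $t=N/M$, and multiply by $M/N\le1/\eta$. This gives (b). □

Everything from here through Theorem 3.3 is a deterministic argument on $\Omega_0$. The results therefore hold for all runs at once, including runs chosen with knowledge of future observations.

Call $J=\{j:N_j^k\to\infty\}$ the set of *surviving* activities. Under Assumption 3,

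$$j\in J\quad\text{if and only if}\quad\sum_k(x_j^k)^\alpha=\infty.\tag{2}$$

Columns in $J$ converge to their true values, and the others are eventually constant. Thus $(c^k,A^k)$ has a limit $(c^\infty,A^\infty)$, and there is a $k_0$ such that

$$(A^k-A^\infty)x=\sum_{j\in J}x_je_j^k\in W_J\qquad\text{for all }x\text{ and all }k\ge k_0.\tag{3}$$

The next lemma is the central step. It says that a run cannot keep its total estimation error on one side of a hyperplane, unless the surviving activities have no noise across that hyperplane.

**Lemma 2.2** *On $\Omega_0$, consider a run satisfying Assumptions 2 and 3. Let $u\in R^m$, and let $r_k\ge0$ satisfy $\sum_kr_k^\alpha<\infty$. If*

$$\sum_{j\in J}x_j^k\,ue_j^k\le r_k\quad\text{for all large }k,\tag{4}$$

*then $u$ is orthogonal to $W_J$.*

**Proof.** Increase finitely many $r_k$ so that (4) holds for every $k$. Let $Q$ be the set of $j\in J$ for which $u$ is not orthogonal to $W_j$, and suppose that $Q\ne\emptyset$. Only these indices contribute to (4).

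Write $g_j^k=ue_j^k$, with positive and negative parts $(g_j^k)_+$ and $(g_j^k)_-$. The function $t\mapsto t^\alpha$ is nondecreasing and subadditive on $[0,\infty)$. Hence, for every $i\in Q$,

$$(x_i^k)^\alpha(g_i^k)_+^\alpha\le\sum_{j\in Q}(x_j^k)^\alpha(g_j^k)_-^\alpha+r_k^\alpha.\tag{5}$$

A contradiction is obtained by summing (5) up to a suitable round.

First, let $\kappa'=\kappa+\sup_{j,k}(x_j^k)^\alpha$. For $j\in Q$ and $L>0$,

$$\sum_{k:\,N_j^k\le L}(x_j^k)^\alpha\le\kappa'L.\tag{6}$$

To see this, suppose that the sum is not empty, so that $L\ge1$, and let $\ell$ be its last index. The sum is then at most $U_j^\ell+(x_j^\ell)^\alpha$, and $U_j^\ell\le\kappa L$.

Next, choose $w_j\in W_j$ with $uw_j=1$ for $j\in Q$, and put $w_j=0$ otherwise. Take $\theta$ and $\mathcal M$ from Lemma 2.1(b), and fix $\eta\in(0,1)$. For all large $M\in\mathcal M$,

$$ue_j(N)\ge\theta h(M)/2\qquad(j\in Q,\ \eta M\le N\le M).\tag{7}$$

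Let $K$ be the first round in which $U_i^K>M/\kappa$ for some $i\in Q$, and fix such an $i$. This round exists by (2). For $k<K$, Assumption 3 gives $N_j^k\le M$ for every $j\in Q$.

Sum the left side of (5) over $k<K$. The weights $(x_i^k)^\alpha$ total more than $M/\kappa-1$. By (6), the rounds with $N_i^k\le\eta M$ account for at most $\kappa'\eta M$ of this total, and (7) applies in all other rounds. The sum is therefore at least

$$(\theta h(M)/2)^\alpha\,(M/\kappa-1-\kappa'\eta M).\tag{8}$$

Now sum the right side over $k<K$. By (7), the term for $j$ vanishes unless $N_j^k\le\eta M$. Group these rounds by the integer $l\ge0$ for which

$$4^{-l-1}\eta M<N_j^k\le4^{-l}\eta M.$$

In group $l$, Lemma 2.1(a), (1) and $\alpha\le1$ give

$$(g_j^k)_-^\alpha\le(\Gamma\|u\|h(M))^\alpha\,2^{l+1}\eta^{-1/2}.$$

By (6), the weights in this group total at most $\kappa'4^{-l}\eta M$. Summing over $l$ and $j$ bounds the right side by

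$$4n\kappa'\sqrt\eta\,M(\Gamma\|u\|h(M))^\alpha+\sum_kr_k^\alpha.\tag{9}$$

Divide (8) and (9) by $Mh(M)^\alpha$, which tends to infinity, and let $M\to\infty$ in $\mathcal M$. The result is

$$(\theta/2)^\alpha(1/\kappa-\kappa'\eta)\le4n\kappa'(\Gamma\|u\|)^\alpha\sqrt\eta .$$

None of the constants depends on $\eta$, so this is false for small $\eta$. Hence $Q=\emptyset$. □

### 2.2 Errors That Can Be Corrected

The next lemma is a standard stability argument of the type in Robinson (1975), carried out within a subspace.

**Lemma 2.3** *Let $F$ be a convex set and $T$ a linear map such that $T(F)$ absorbs $W$. Let $z\in F$ satisfy $Tz=0$. Then there are $\epsilon_0,C>0$ such that every linear map $T'$ with $\|T'-T\|\le\epsilon_0$ and $(T'-T)(F)\subseteq W$ has a zero $z'\in F$ with $\|z'-z\|\le C\|T'-T\|$.*

**Proof.** Let $V=\operatorname{span}T(F)$, so that $T'(F)\subseteq V$. Choose $z_1,\dots,z_s\in F$ and $\rho>0$ such that the convex hull of the $Tz_i$ contains the ball of radius $2\rho$ about $0$ in $V$. For small $\epsilon_0$, each $T'z_i$ is within $\rho$ of $Tz_i$. Comparing support functions on $V$ shows that the convex hull of the $T'z_i$ contains the ball of radius $\rho$.

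Put $\lambda=\|T'z\|/\rho$. If $\lambda=0$, take $z'=z$. Otherwise, choose $\hat z$ in the convex hull of the $z_i$ with $T'\hat z=-T'z/\lambda$, and put $z'=(z+\lambda\hat z)/(1+\lambda)$. Then $z'\in F$, $T'z'=0$, and

$$\|z'-z\|\le\rho^{-1}\|z\|\,\|T'-T\|\max_i\|z_i-z\|.\qquad\square$$

Now consider an LP in standard form. For a set $S$ of activities, let $P_S$ be the set of feasible solutions of the *true* LP whose support is contained in $S$.

**Definition.** The set $S$ is *self-correcting* if some feasible solution of the true LP has support exactly $S$, and $W_S\subseteq\operatorname{span}\{A_j:j\in S\}$.

Linear maps preserve relative interiors, so $S$ is self-correcting exactly when

$$D_S=\{Ax-b:\ x\ge0,\ x_j=0\text{ for }j\notin S\}$$

absorbs $W_S$. Averaging feasible solutions shows that a union of self-correcting sets is self-correcting. Hence, if any exists, there is a largest one, denoted by $S^*$.

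Applying Lemma 2.3 to the columns in $S$, with $F=R_+^S\times\{b\}$ and $T(x,y)=Ax-y$, gives the following.

**Corollary 2.1** *If $S$ is self-correcting and $x\in P_S$, then there are $\epsilon_0,C>0$, depending only on $S$, $x$ and the true LP, with the following property on $\Omega_0$. Whenever $\|e_j^k\|\le\epsilon\le\epsilon_0$ for all $j\in S$, the set $P(A^k)$ contains a point with support in $S$ at distance at most $C\epsilon$ from $x$.*

## 3 The Main Convergence Results

The first theorem applies to all closed convex sets $X\subseteq R_+^n$ and $Y$. The reduction of dimension in its proof is the facial reduction idea of Borwein and Wolkowicz (1981). Lemma 2.2 allows one reduction to serve all the approximating programs and the limit together.

**Theorem 3.1** *On $\Omega_0$, and hence with probability one, every run satisfying Assumptions 2 and 3 has the following properties.*

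*(a) For every $x\in P(A^\infty)$, there are points $\bar x^k\in P(A^k)$ with $\|\bar x^k-x\|=O(\|A^k-A^\infty\|)$.*

*(b) If Assumption 1 also holds, then the limiting program has an optimal solution, every cluster point of $(x^k)$ is optimal for it, and $c^kx^k$ converges to its optimal value.*

**Proof.** Put $T^k(x,y)=A^kx-y$ for $k_0\le k\le\infty$, with $k_0$ as in (3). Consider the convex subsets of $X\times Y$ that contain all zeros in $X\times Y$ of all these maps. The set $X\times Y$ is one of them. Choose one, $F$, of least dimension.

Each $z^k=(x^k,A^kx^k)$ with $k\ge k_0$ lies in $F$. These points are bounded, and any cluster point is a zero of $T^\infty$ in the closed set $X\times Y$. Thus $0\in T^\infty(F)$.

To show that $T^\infty(F)$ absorbs $W_J$, let $u$ be nonnegative on $T^\infty(F)$. Since $T^kz^k=0$, equation (3) gives

$$\sum_{j\in J}x_j^k\,ue_j^k=-uT^\infty z^k\le0\qquad(k\ge k_0).$$

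By Lemma 2.2, $u$ is orthogonal to $W_J$. By (3) again, $uT^k=uT^\infty$ for all $k\ge k_0$. The convex set

$$F'=\{z\in F:uT^\infty z=0\}$$

therefore still contains all the required zeros. If $uT^\infty$ were nonzero somewhere on $F$, then $F'$ would have smaller dimension than $F$. So $u$ is orthogonal to $T^\infty(F)$ as well, and Observation 1.1 applies.

Part (a) now follows from Lemma 2.3 with $T=T^\infty$, $T'=T^k$ and $z=(x,A^\infty x)$.

For (b), let $\hat x$ be a cluster point of $(x^k)$, so that $\hat x\in P(A^\infty)$. For any $x\in P(A^\infty)$, optimality gives $c^kx^k\ge c^k\bar x^k$. Passing to the limit along the subsequence gives $c^\infty\hat x\ge c^\infty x$. Thus every cluster point is optimal. Since $(x^k)$ is bounded, the values converge. □

The rest of this section concerns LPs in standard form. The next theorem identifies the activities that can survive.

**Theorem 3.2** *On $\Omega_0$, for every run satisfying Assumptions 2 and 3, the set $J$ is self-correcting and every cluster point of $(x^k)$ lies in $P_J$. If Assumption 1 also holds, then every cluster point maximizes the true objective over $P_J$, and $c^kx^k\to\max\{cx:x\in P_J\}$.*

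**Proof.** By (2), $x_j^k\to0$ for $j\notin J$. The columns in $J$ converge to their true values, so every cluster point lies in $P_J$. In particular, $0\in D_J$.

Let $u$ be nonnegative on $D_J$. This means that $uA_j\ge0$ for $j\in J$ and $ub\le0$. Since $P_J\ne\emptyset$, in fact $ub=0$. Multiplying $A^kx^k=b$ by $u$ gives

$$\sum_{j\in J}x_j^k\,uA_j+\sum_{j\in J}x_j^k\,ue_j^k\le r_k,\qquad r_k=\sum_{j\notin J}x_j^k\,|uA_j^k|.\tag{10}$$

The matrices $A^k$ are bounded, so $\sum_kr_k^\alpha<\infty$ by (2). The first sum in (10) is nonnegative, so Lemma 2.2 shows that $u$ is orthogonal to $W_J$.

The second sum in (10) is therefore zero, and $x_j^k\,uA_j\le r_k$ for each $j\in J$. By (2), this forces $uA_j=0$. Hence $u$ is orthogonal to $D_J$, and $J$ is self-correcting by Observation 1.1.

Finally, $P_J\subseteq P(A^\infty)$, and $c^\infty x=cx$ on $P_J$. The remaining statements follow from Theorem 3.1(b). □

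When the true feasible region is bounded and $S^*$ exists, put

$$v=\max\{cx:x\in P(A)\},\qquad v^*=\max\{cx:x\in P_{S^*}\}.$$

If $A$ has full row rank and the true LP has a strictly positive feasible solution, then $v^*=v$. In Example 2, after slacks are added, $S^*$ consists only of the slack of the second constraint. There $v^*=0$, while $v=2$.

**Theorem 3.3** *Suppose that the true LP has a bounded feasible region and a self-correcting set. Then the following hold on $\Omega_0$.*

*(a) Every run satisfying Assumptions 2 and 3 has $\limsup_kcx^k\le v^*$, whatever the initial sample sizes.*

*(b) There is an $N^*$, not depending on the run, with the following property. If all initial sample sizes are at least $N^*$, then Step 1 can always be carried out, Assumption 2 holds, and every run satisfying Assumptions 1 and 3 has $c^kx^k\to v^*$.*

*(c) If instead $N_j^k=k$ for all $j$ and $k$, so that there is no feedback, then the optimal values have lower limit $v^*$. They converge to the value of the limiting LP if and only if $v^*=v$.*

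**Proof.** Part (a) follows from Theorem 3.2, because $J\subseteq S^*$.

For (b), boundedness gives a $\sigma>0$ with $\|Ax\|\ge\sigma\|x\|$ for all $x\ge0$. If $\|A^k-A\|\le\sigma/2$, then every point of $P(A^k)$ has norm at most $2\|b\|/\sigma$. Apply Corollary 2.1 to $S^*$ and a maximizer over $P_{S^*}$. It follows that there is a constant $C'$ such that, whenever all columns are within a sufficiently small $\epsilon$ of their true values, LP number $k$ is solvable and

$$\max\{c^kx:x\in P(A^k)\}\ge v^*-C'\epsilon.\tag{11}$$

The numbers $\max\{cx:x\in P_S\}$, for self-correcting $S$, form a finite set with largest element $v^*$. Take $\epsilon$ so small that none of them lies in $[v^*-C'\epsilon,v^*)$. By Lemma 2.1(a), there is an $N^*$ such that all averages of the first $N\ge N^*$ observations are within $\epsilon$ of their means. Theorem 3.2 says that the values converge to a member of this finite set, and (11) forces that member to be $v^*$.

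For (c), start with $S_0=\{1,\dots,n\}$. Suppose that $S_t\supseteq S^*$ is not self-correcting. By Observation 1.1, there is a $u_t$ that is nonnegative on $D_{S_t}$ and is not orthogonal to both $D_{S_t}$ and $W_{S_t}$. As before, $u_tA_j\ge0$ on $S_t$ and $u_tb=0$. Hence

$$S_{t+1}=\{j\in S_t:\ u_tA_j=0\text{ and }u_t\perp W_j\}$$

is a proper subset of $S_t$. A feasible solution with support $S^*$ shows that $u_tA_j=0$ on $S^*$, and so $u_t\perp W_{S^*}$. Thus $S_{t+1}\supseteq S^*$, and the construction ends at $S^*$.

For $j\in S_t\setminus S_{t+1}$, choose $w_j\in W_j$ with $u_tw_j>0$ if possible. Put $w_j=0$ in all other cases. By Lemma 2.1(b), there are infinitely many $M$ such that, for every $t$,

$$u_tA_j^M>0\quad(j\in S_t\setminus S_{t+1}),\qquad u_tA_j^M=0\quad(j\in S_{t+1}).$$

Since $u_tb=0$, a point of $P(A^M)$ with support in $S_t$ has support in $S_{t+1}$. By induction, all points of $P(A^M)$ have support in $S^*$. They are uniformly bounded for large $M$, so the optimal values along these $M$ have upper limit at most $v^*$. With (11), this shows that the whole sequence has lower limit $v^*$.

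The limiting LP is here the true one, and boundedness shows that the upper limit is at most $v$. The last assertion follows. □

Thus, under the hypotheses of Theorem 3.3, the equation $v^*=v$ decides whether learning by use can succeed. If it holds, the probability of reaching the true optimal value tends to one as the initial sample grows. If it fails, that probability is zero for every initial sample size. Since part (a) does not use Assumption 1, choosing other bounded feasible plans does not help.

Mild optimism does not help either. Theorems 3.1–3.3 use the observations only through Lemma 2.1. By (1), that lemma remains true if each $e_j(N)$ is shifted by a vector in $W_j$ of length $o(h(N))$. This covers shifts of order $N^{-1/2}$ with any constant. The scale is sharp. In Example 1, the estimate minus $h(N)$ is negative for all large $N$, by the law of the iterated logarithm. With that shift, a large enough initial sample gives $x_1^k=1$ forever.

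**Application to Derman's LP.** Consider a Markov decision process with $d$ states and at most $\ell$ actions per state. Taking action $a$ in state $s$ yields a reward, a vector of costs and a next state. The LP maximizes the mean reward over frequencies $x_{sa}\ge0$ satisfying

$$\sum_ax_{s'a}=\sum_{s,a}p(s'\mid s,a)\,x_{sa}\quad\text{for all }s',\qquad\sum_{s,a}x_{sa}=1,$$

together with upper bounds on the mean costs. Its columns are means of observable vectors. In round $k$, the process is continued for $d$ steps under the policy $\pi^k(a\mid s)=x_{sa}^k/\sum_{a'}x_{sa'}^k$, taken to be arbitrary where the denominator vanishes.

**Corollary 3.1** *Suppose that rewards and costs have finite variance and that every deterministic stationary policy gives an irreducible chain. Consider the event that the initial sample contains every possible transition and that every LP encountered is feasible. Almost surely on this event, all conclusions of Theorems 3.1 and 3.2 hold. No Slater condition is required.*

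**Proof.** The frequencies lie in a simplex and the data converge, so Assumptions 1 and 2 hold. Each positive transition probability has positive estimates with a positive limit. Let $p_0>0$ be a lower bound for all these probabilities and estimates, and put $q=(p_0/\ell)^{d-1}$.

Selecting a most probable action of $\pi^k$ in each state gives an irreducible policy. Hence, in both the true and the estimated chain under $\pi^k$, any state leads to any other along a path of at most $d-1$ steps with probability at least $q$.

The state frequencies of $x^k$ are stationary for the estimated chain, and one of them is at least $1/d$. All are therefore at least $q/d$, so

$$x_{sa}^k\le\pi^k(a\mid s)\le(d/q)\,x_{sa}^k.$$

In the true chain, the conditional probability of observing $(s,a)$ in round $k$ lies between $q\pi^k(a\mid s)$ and $d\pi^k(a\mid s)$. Lévy's theorem gives Assumption 3 with $\alpha=1$. □

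Solow et al. also ask when optimal basic feasible solutions (bfs) have a bfs as their limit. Under the conditions below, the whole sequence converges to one bfs, even if the true LP has many optimal solutions. Brezzi and Lai (2000) prove a related result for discounted bandits, where the optimal rule eventually uses only one arm.

**Theorem 3.4** *Suppose that the true feasible region is bounded and that*

*(a) the initial sample sizes are fixed, the once-per-round rule is used, and $x^k$ is an optimal bfs chosen as a measurable function of the observations made so far;*

*(b) the support of every bfs of the true LP is self-correcting; and*

*(c) for every $j$ and every $y\in R^m$, an observation of $c_j-yA_j$ has positive variance.*

*Then, almost surely on the event that Assumptions 1 and 2 hold, the support of $x^k$ is eventually $J$ and $x^k$ converges to an optimal bfs of the limiting LP.*

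Condition (b) holds if $A$ is known, or if every bfs has $m$ positive coordinates.

**Proof.** Every feasible support is a union of vertex supports, and so is self-correcting. Let $B$ be a support that occurs in infinitely many rounds, so that $B\subseteq J$. Let $\hat x\in P_B$ be a cluster point along those rounds, with support $B'\subseteq B$.

By Corollary 2.1, $P(A^k)$ contains a point supported in $B'$ for all large k. In the rounds under consideration, the columns of $A^k$ in $B$ are independent, so that point is $x^k$. Thus $B'=B$. These $|B|$ independent columns lie in the span of the true columns in $B$, so the latter are also independent. Hence $x^k$ converges along those rounds to the unique vertex of $P_J$ with support $B$. In view of Theorems 3.1 and 3.2, it suffices to show that $P_J$ almost surely has only one vertex.

Suppose that it has at least two. The limiting vertices just found are optimal over $P_J$, and their supports cover $J$. Their average is an optimal point that is positive on $J$. Consequently there is a $y$, which can be fixed as a function of $J$, with $c_j=yA_j$ for all $j\in J$.

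For $j\in J$, let $g_j(N)$ be the average of the first $N$ observations of $c_j-yA_j$. These observations have mean zero and positive variance. Every $x\in P(A^k)$ supported in $J$ satisfies

$$c^kx=yb+\sum_{j\in J}x_j\,g_j(N_j^k).\tag{12}$$

Let $Q\ne\emptyset$ consist of the indices in $J$ at which some vertex of $P_J$ vanishes. The activities in $J\setminus Q$ are used in every late round. Moreover, there is a $\Lambda>0$, depending only on the true LP, such that for all large $k$ and all $j\in Q$,

$$g_j(N_j^k)<-\Lambda\max_{i\in J\setminus\{j\}}|g_i(N_i^k)|\quad\text{implies}\quad x_j^k=0.\tag{13}$$

To verify this, use Corollary 2.1 to obtain feasible points supported in $J\setminus\{j\}$ that converge to a vertex. For large $k$, these points and $x^k$ have coordinate sums at most some $\nu$, and the positive coordinates of $x^k$ are at least some $\mu>0$. Both constants can be chosen from the true vertices. If (13) failed with $\Lambda=2\nu/\mu$, then (12) would show that the comparison point is better than $x^k$.

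Now fix such a set $J$ and an integer $k_1$. Let $E$ be the event that $J$ is the surviving set and that, in every round $k\ge k_1$, (13) holds and all activities in $J\setminus Q$ are used. There are countably many such events, so it remains to show that $\Pr(E)=0$.

Suppose that $\Pr(E)>0$. Sample means form a reverse martingale. By Doob's inequality, there is a $\beta$ such that, for every $M$, the event

$$G=\{|g_i(N)|\le\beta/\sqrt M\text{ for all }i\in J\text{ and }N\ge M/2\}$$

has probability at least $1-\Pr(E)/2$.

For large $M$, let $\tau$ be the first round in which all sample sizes in $Q$ are at least $M$. One of them then equals $M$. For $j\in Q$, let $G_j$ be the event that

- $\tau$ is finite and $j$ is the least index in $Q$ with $N_j^\tau=M$;
- $|g_j(M)|\le\beta/\sqrt M$; and
- the inequalities defining $G$ hold for all $i\ne j$.

These events are disjoint and cover $E\cap G$. Also, $G_j$ does not depend on the observations of $j$ after the first $M$.

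Let $H_j$ be the event that observations $M+1,\dots,2M$ of $c_j-yA_j$ sum to less than $-(2\Lambda+1)\beta\sqrt M$. By the central limit theorem, there is a $\gamma>0$ with $\Pr(H_j)\ge\gamma$ for all $j\in Q$ and all large $M$. On $G_j\cap H_j$,

$$g_j(2M)<-\Lambda\beta/\sqrt M.$$

On $E$, for $M$ beyond a deterministic bound, $\tau\ge k_1$ and all sample sizes in $J$ are at least $M/2$ from round $\tau$ onward. Thus (13) would stop activity $j$ permanently at sample size $2M$, contrary to $j\in J$. Hence $E\cap G_j\cap H_j=\emptyset$.

Given $\epsilon>0$, choose an event $E'$ that depends on finitely many observations and differs from $E$ with probability less than $\epsilon$. For large $M$, $H_j$ is independent of $E'\cap G_j$. Therefore

$$\epsilon\ge\sum_{j\in Q}\Pr(E'\cap G_j\cap H_j)\ge\gamma\sum_{j\in Q}\Pr(E'\cap G_j)\ge\gamma\left(\tfrac12\Pr(E)-\epsilon\right).$$

This is false for small $\epsilon$, so $\Pr(E)=0$. □

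For example, consider an assignment problem in which identical individuals have noisy, independently observed productivities on each task. All assignments are equally good. Under rule (a), each individual nevertheless ends up with one task permanently, with probability one.

## Summary

Suppose that columns are estimated from independent observations with finite variance, at rates comparable with their use, and that the optimal solutions stay bounded. Then the optimal values of linear and convex programs converge to that of the limiting program with probability one, without a constraint qualification (Theorem 3.1). For LPs, only self-correcting sets of activities survive (Theorem 3.2). If the true feasible region is bounded and such a set exists, the largest one determines the value reached from a large initial sample (Theorem 3.3). Theorem 3.4 gives further conditions under which the solutions converge to one bfs.

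The proofs give no bound on the time needed to abandon an activity. They also do not cover the case in which only the aggregate $Ax^k$ is observed. Both questions are left open.
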